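# THE VALUE OF BACKGROUND FLOW: MINIMAX REGRET FOR ONLINE ROUTING WITH UNKNOWN CONVEX CONGESTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A routing platform shares its network with outside traffic whose volume it learns only after routing. Recent work uses the fluctuations of this background flow to prove $\widetilde O(\sqrt T)$ regret for one algorithm under affine costs. We determine what the fluctuations are worth to the best algorithm, with no parametric model of congestion. Edge costs are unknown convex functions of the load with positive average slope, and background flow fluctuates on a scale $\sigma$ according to an unknown bounded unimodal density. For $\sigma$ between $T^{-1/5}$ and a constant, the minimax regret over networks with $|E|$ edges is
$$\widetilde\Theta\big(|E|\,T^{1/3}\sigma^{-4/3}\big).$$
The upper bound holds on every multi-commodity network, for adversarial contexts and demands, and is attained in polynomial time. For smaller $\sigma$, including $\sigma=0$, every algorithm has worst-case regret $\Omega(|E|T^{3/5})$. Observed background flow therefore changes the minimax exponent and takes it below the $\sqrt T$ barrier of bandit convex optimization.

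## 1 INTRODUCTION

A platform that sends more drivers down a road pays twice: the new drivers incur the travel time, and they slow down its other drivers. Good routing thus requires both the *level* and the *slope* of each congestion function. Feedback reports only levels. To learn a slope, the platform must ordinarily move its flow away from what it believes is best, and this makes $\sqrt T$ regret unavoidable even for affine costs.

Anonymous (2026) pointed out that outside traffic moves the load as well. In their model, a random background flow joins the platform's flow after each decision and is then revealed. They show that its variance keeps a rectangular confidence set well conditioned, which gives their algorithm RECTCOR regret $\widetilde O(\sqrt T)$ for affine costs. They leave nonlinear costs open. Their result also leaves a more basic question: does background flow make the *problem* easier, and by how much?

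Beyond affine costs there are three obstacles. Contexts and demands keep moving the loads, so an entire function must be learned on each edge. The law of the background flow is unknown and may have a discontinuous density. Finally, optimistic nonparametric estimates lead to nonconvex routing problems.

We introduce MARGCOR (Marginal-cost Contextual Optimistic Routing). It estimates levels optimistically, estimates slopes without optimism, and routes at an approximate equilibrium of the resulting marginal costs. We prove the following.

- **A cube-root upper bound.** MARGCOR has expected regret $\widetilde O(|E|T^{1/3}\sigma^{-4/3})$ for $\sigma\ge T^{-1/5}$ (Theorem 1). Costs may have kinks, and the background density may have jumps.
- **A matching lower bound.** Every algorithm has worst-case regret $\Omega(|E|\min\{T^{3/5},T^{1/3}\sigma^{-4/3}\})$ (Theorem 2). The exponents of $T$, $\sigma$ and $|E|$ in Theorem 1 are thus all optimal.
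- **Tractability without a convex surrogate.** Any approximate stationary point of the surrogate suffices (Lemma 1), and shortest-path computations find one in polynomial time.
- **The affine model.** With positive slopes, RECTCOR itself has regret $\widetilde O(T^{1/3})$, and this exponent is optimal. If background flow is hidden, the $\sqrt T$ barrier returns (Propositions 4 and 5).

### 1.1 RELATED WORK

**Online routing and semi-bandits.** The closest work is Anonymous (2026), whose protocol and benchmark we adopt. Gollapudi et al. (2023) obtain $\widetilde O(|E|\sqrt T)$ regret for affine costs without context or background flow. Gollapudi et al. (2021) obtain $\widetilde O(|E|T^{2/3})$ for nonparametric congestion in a model that selects one path per round. Qin & Zhang (2026) give optimal $\sqrt T$ rates for contextual semi-bandits, where an edge's mean cost does not depend on the action.

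**Convex bandits and divisible allocation.** Bandit convex optimization admits $\sqrt T$ regret (see Bakhtiari et al., 2026), and strong convexity does not improve this exponent (Shamir, 2013). Fontaine et al. (2020) obtain faster rates for resource allocation by assuming gradient feedback. Li & Chen (2023) study allocation-dependent noise with linear returns. Our learner sees only values, and their precision may vanish with the routed flow.

**Free exploration.** Diverse contexts (Kannan et al., 2018; Bastani et al., 2021) and free side observations (Degenne et al., 2018) reduce the cost of exploration in parametric problems. Here contexts are adversarial, the model is nonparametric, and unused edges still have to be explored. We know of no earlier regret bound below $\sqrt T$ in this setting.

**Borrowed tools.** Routing by marginal costs goes back to Beckmann et al. (1956). We select bandwidths by intersecting confidence intervals (Lepski, 1990; Goldenshluger & Nemirovski, 1997), and we control misspecification by keeping only informative samples (Zhang et al., 2023). Our density forecast uses a lower envelope in the spirit of Hengartner & Stark (1995). Our labelling step is a form of rejection sampling.

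## 2 PRELIMINARIES

### 2.1 PROBLEM FORMULATION

Let $G=(V,E)$ be a directed multigraph and let $T\ge2$. Round $t$ begins with a context $X_t$ and origin–destination demands $R_t$ of total size $M_t\le1/2$. Both may depend arbitrarily on the past. The learner picks $f_t$ from the set $\mathcal F(R_t)$ of flows on simple paths that meet the demands. Write $n_e(f)$ for the load that $f$ puts on edge $e$, and $n_{t,e}=n_e(f_t)$.

After the decision, the background flow
$$U_{t,e}=\phi(X_t)^\top\gamma_e+\varepsilon_{t,e}\in[0,1/2]$$
is revealed on all edges. The feature map $\phi$ takes values in $\mathbb R^d$ and is known, while $\gamma_e$ is not. The total load is $Z_{t,e}=n_{t,e}+U_{t,e}\in[0,1]$. On edges with $n_{t,e}>0$, the learner also sees
$$Y_{t,e}=c_e(X_t,Z_{t,e})+\xi_{t,e},\qquad c_e(x,z)=\phi(x)^\top\beta_e(z).$$
Here $\beta_e:[0,1]\to\mathbb R^d$ is an unknown *function*. Anonymous (2026) takes it to be affine.

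### 2.2 OBJECTIVE

Let $\mathcal D_t$ denote the information available just after $f_t$ is chosen, and let $\mathcal G_t=\sigma(\mathcal D_t,U_t)$. The expected unit cost and the marginal cost are
$$q_{t,e}(n)=\mathbb E[c_e(X_t,n+U_{t,e})\mid\mathcal D_t],\qquad m_{t,e}(n)=q_{t,e}(n)+n\,q'_{t,e}(n).$$
We call $q_{t,e}$ the level and $q'_{t,e}$ the slope. Let $C_t(f)=\sum_en_e(f)q_{t,e}(n_e(f))$, let $f_t^\star$ minimize $C_t$ over $\mathcal F(R_t)$, and set
$$\mathrm{Regret}_T=\sum_{t=1}^T\big[C_t(f_t)-C_t(f_t^\star)\big].$$
Anonymous (2026) divides round $t$ by $M_t$ and assumes that $M_t$ is bounded below. This affects only constants.

## 3 ALGORITHM

MARGCOR takes the parameters $\sigma,A,\tau$ and the radius $\eta$ of Section 4.1. Put
$$\nu=(\sigma/T)^{1/3},\qquad P=A/\sigma .$$
Let $J$ be the smallest power of two with $J\ge4AT$. Set $h=1/J$ and $z_j=jh$, and call the interval from $z_{j-1}$ to $z_j$ *bin* $j$.

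Let $\mathcal J$ be the family of dyadic subintervals of $[0,1]$ of length at least $h$. They are half-open, except that the last interval of each length contains $1$. There are $k=1+\log_2J$ lengths. We write $I^+$ for the parent of $I$, and $3I$ for the closed concentric interval of triple length, intersected with $[0,1]$. Estimation is separate on each edge, so we drop the index $e$ and write $\phi_t=\phi(X_t)$.

**Forecasting the load.** For each candidate flow $n$, the procedure of Appendix B.3 gives a unimodal histogram $\widehat p_t(\cdot\,;n)$ that approximates the density of $n+U_t$. It also gives an error radius $r_t$.

**Optimistic levels from labelled samples.** For $\widehat p=\widehat p_t(\cdot\,;n)$ and $I\in\mathcal J$, define
$$\pi_I=\min_I\widehat p,\qquad\alpha_I=\max\{\pi_I,\nu\}-\max\{\pi_{I^+},\nu\},\qquad a_I=\alpha_I|I|,$$
with $\pi_{I^+}=0$ when $I=[0,1]$. By telescoping,
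$$\sum_I\alpha_I\mathbb 1_I=(\widehat p-\nu)_+.\tag{1}$$
A subscript $t$ on these quantities means that $n=n_t$.

After seeing $Z_t$, the learner uses fresh randomness to give the round at most one *label* $I_t$. The label equals $I$ with probability $\alpha_{t,I}\mathbb 1_I(Z_t)/\widehat p_t(Z_t;n_t)$, where $0/0=0$. If the forecast were exact, a load labelled $I$ would be uniform on $I$, whatever the flow and the context. Each label therefore poses a $d$-dimensional regression problem.

Set $\omega_s=\min\{n_s,\nu\}$ and $\kappa_{s,I}=\min\{1,10r_s/(\pi_{s,I}|I|)\}$. With sums over the rounds $s<t$ labelled $I$, let
$$V_{t,I}=\mathrm{Id}+\sum\omega_s\phi_s\phi_s^\top,\qquad\widehat\theta_{t,I}=V_{t,I}^{-1}\sum\omega_s\phi_sY_s,$$
$$\eta_{t,I}=\eta+\Big(\sum\omega_s\kappa_{s,I}^2\Big)^{1/2},\qquad w_{t,I}=\eta_{t,I}\|\phi_t\|_{V_{t,I}^{-1}}.$$
Rounds with $n_s=0$ contribute nothing. Writing $\mathrm{clip}$ for projection onto $[0,1]$, the level estimate is
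$$\underline q_t(n)=\sum_Ia_I\,\underline c_{t,I},\qquad\underline c_{t,I}=\mathrm{clip}\big(\phi_t^\top\widehat\theta_{t,I}-w_{t,I}\big).\tag{2}$$

**Slopes from local affine fits.** Let $\psi(x,z)=(\phi(x),z\phi(x))/\sqrt2$ and $\psi_s=\psi(X_s,Z_s)$. Each $I\in\mathcal J$ keeps a second regression,
$$B_{t,I}=\mathrm{Id}+\sum n_s\psi_s\psi_s^\top,\qquad\widehat\vartheta_{t,I}=B_{t,I}^{-1}\sum n_s\psi_sY_s.$$
These sums run over the rounds $s<t$ that are *selected for $I$*, meaning that $n_s>0$, $Z_s\in3I$ and $\|\psi_s\|_{B_{s,I}^{-1}}>\nu$.

To estimate $c(X_t,z_j)$, start from $[0,1]$ and intersect it successively with the intervals
$$\psi(X_t,z_j)^\top\widehat\vartheta_{t,I}\pm\eta\|\psi(X_t,z_j)\|_{B_{t,I}^{-1}},\qquad I\ni z_j,\tag{3}$$
from the shortest $I$ to the longest. Stop before the intersection becomes empty, and let $\widehat c_t(z_j)$ be its midpoint. If $\widehat p_j$ is the height of $\widehat p_t(\cdot\,;n)$ on bin $j$, the slope estimate is
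$$\widehat s_t(n)=\mathrm{clip}\Big(\sum_{j=1}^J\widehat p_j\big[\widehat c_t(z_j)-\widehat c_t(z_{j-1})\big]\Big).\tag{4}$$

**Equilibrium routing.** Put $\widehat m_{t,e}(n)=\underline q_{t,e}(n)+n\widehat s_{t,e}(n)$. MARGCOR plays a flow $f_t\in\mathcal F(R_t)$ such that
$$\sum_e\widehat m_{t,e}(n_{t,e})\big(n_{t,e}-n_e(f)\big)\le1/T\qquad\text{for all }f\in\mathcal F(R_t).\tag{5}$$
The functions $\widehat m_{t,e}$ need not be monotone. Appendix A nevertheless finds such a flow in polynomial time.

> **Algorithm 1** MARGCOR. For $t=1,\dots,T$:
> 1. **(Forecast)** Receive $X_t,R_t$ and compute $\widehat p_t,r_t$ on every edge.
> 2. **(Marginal cost)** Form $\widehat m_{t,e}$ from Eqs. (2) and (4).
> 3. **(Routing)** Play a flow satisfying Eq. (5).
> 4. **(Update)** Receive the feedback, draw the labels, and update the regressions.

## 4 REGRET ANALYSIS

### 4.1 ASSUMPTIONS AND CONFIDENCE RADIUS

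**Assumption 1 (Bounded convex costs)** *Each $\beta_e$ is absolutely continuous. The norms of $\phi(x)$, $\gamma_e$, $\beta_e(z)$ and $\beta_e'(z)$, and the total variation of $\beta'_e$, are at most $1$. Each $c_e(x,\cdot)$ is nonnegative, nondecreasing and convex.*

**Assumption 2 (Background flow of scale $\sigma$)** *Given $\mathcal D_t$, the residual $\varepsilon_{t,e}$ has a fixed unknown density $g_e$. This density is centered, $\sigma$-sub-Gaussian, and at most $A/\sigma$, where $A\ge1$. It is unimodal, meaning that its superlevel sets are intervals.*

**Assumption 3 (Cost noise)** *Given $\mathcal G_t$, the noise $\xi_{t,e}$ is centered and sub-Gaussian with variance proxy $\tau^2/n_{t,e}$.*

**Assumption 4 (Congestible edges)** *There is $b>0$ with $q'_{t,e}(n)\ge b$ for all $t,e,n$.*

Without contexts, Assumption 1 admits every nonnegative, nondecreasing, convex Lipschitz cost after rescaling. Assumption 2 covers uniform and truncated Gaussian residuals and allows any dependence between edges. The variance proxy $\tau_0^2+\tau_1^2/n$ of Anonymous (2026) satisfies Assumption 3.

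Assumption 4 concerns the slope *averaged over the background flow*, so costs that are flat at zero load are allowed. Some such condition is needed, because constant costs already force $\sqrt T$ regret (Li & Chen, 2023). The algorithm does not know $b$.

**Confidence radius.** Set
$$\delta=\frac1{JT},\qquad\Gamma=4d\log(1+T^2),\qquad\eta=(1+\tau)\sqrt{\Gamma+2\log(1/\delta)}+2\sqrt\Gamma+4.$$
The symbols $\lesssim$ and $\widetilde O$ hide factors polynomial in $A$, $\tau$ and $\log T$. In particular, $\Gamma\lesssim d$ and $\eta^2\lesssim d$.

### 4.2 THE REGRET OF AN APPROXIMATE EQUILIBRIUM

**Lemma 1 (One-step regret)** *Suppose each $q_{t,e}$ is convex with $q'_{t,e}\ge b$, and $f_t$ satisfies Eq. (5). With $x_e=n_{t,e}-n_e(f_t^\star)$,*
$$C_t(f_t)-C_t(f_t^\star)\le\frac1T+\sum_e\Lambda_{t,e},\qquad\Lambda_{t,e}=(m_{t,e}-\widehat m_{t,e})(n_{t,e})\,x_e-bx_e^2.$$
*If $(m_{t,e}-\widehat m_{t,e})(n_{t,e})=W+N$ with $W\ge0$, then for every $\nu>0$,*
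$$\Lambda_{t,e}\le\frac{\min\{n_{t,e},\nu\}\,W^2}{2b\nu}+\frac{b\nu^2}2+\frac{N^2}{2b}.\tag{6}$$

All errors enter squared. The optimistic error $W$ is also weighted by the capped flow, which is the weight given to the corresponding observation. The slope needs no optimism, because its error is already multiplied by $n_{t,e}$ in the marginal cost.

### 4.3 ACCURACY SUPPLIED BY BACKGROUND FLOW

Fix an edge, suppose Assumptions 1–3 hold, and let $T^{-1/5}\le\sigma\le1$. Call the forecast of round $t$ *valid* if, for every $n$, the conditional density $p$ of $n+U_t$ and $\widehat p=\widehat p_t(\cdot\,;n)$ satisfy:

- **(F1)** $|\int_0^z(\widehat p-p)|\le r_t$ for all $z\in[0,1]$;
- **(F2)** $\widehat p_j\le2p(z)$ for all $j$ and all $z\in[z_{j-1},z_j]$.

**Proposition 1 (Forecast)** *The forecast is computable in polynomial time. Each $\widehat p_t(\cdot\,;n)$ is nonnegative, unimodal and constant on bins, with mass at most $1$ and height at most $P$. Its heights are $PJ$-Lipschitz in $n$. On every sample path, $\sum_tr_t^2\lesssim d^2$. With probability at least $1-2\delta$, all forecasts are valid.*

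**Proposition 2 (Levels)** *On an event $\mathcal E_1$ of probability at least $1-4/T$, for every $t$,*
$$q_t(n_t)-\underline q_t(n_t)=W_t+N_t,\qquad W_t\ge0,\qquad|N_t|\le2r_t+\nu.$$
*Moreover, $\mathbb E\big[\mathbb 1_{\mathcal E_1}\sum_t\omega_tW_t^2\big]\lesssim d^3/\sigma$.*

The last bound is polylogarithmic in $T$, although the cost class is infinite-dimensional.

**Proposition 3 (Slopes)** *There is an event $\mathcal E_2$ of probability at least $1-4/T$ such that*
$$\mathbb E\Big[\mathbb 1_{\mathcal E_2}\sum_tn_t\big(\widehat s_t(n_t)-q_t'(n_t)\big)^2\Big]\lesssim\frac{dT\nu^2}{\sigma^2}+\frac{d^2}{\sigma\nu}+\frac{d^2}{\sigma^3}.$$

### 4.4 REGRET BOUND

**Theorem 1 (Upper bound)** *Under Assumptions 1–4 with $T^{-1/5}\le\sigma\le1$, Algorithm 1 satisfies*
$$\mathbb E[\mathrm{Regret}_T]=\widetilde O\Big(\frac{d^3}{b}\,|E|\,T^{1/3}\sigma^{-4/3}\Big).$$
*Its running time is polynomial in $T$, $d$, $A$ and the size of $G$.*

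**Interpretation.** If $U$ is uniform on $[0,2\sigma]$, then $q'(n)=[c(n+2\sigma)-c(n)]/(2\sigma)$. Background flow thus turns the slope into a finite difference that the platform observes without moving. Knowing costs to accuracy $\nu$ leaves regret $T\nu^2/\sigma^2$, and reaching that accuracy costs $1/(\sigma\nu)$. Our choice of $\nu$ balances the two.

**Proof sketch.** By Eq. (1), the level is essentially a combination of averages of $c$ over dyadic intervals. Unimodality bounds the sum of the coefficients $\alpha_I$ by $\widetilde O(1/\sigma)$, which leads to Proposition 2. For slopes, we partition the load axis into intervals on which $\beta$ is affine up to error $2\nu$. Learning on $I$ costs $\widetilde O(1/(\sigma|I|))$, and bounded variation of $\beta'$ gives $\sum_I1/|I|=\widetilde O(1/\nu)$. The intersection rule adapts to this unknown partition. Lemma 1 combines the two estimates (Appendix B).

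Lemma 1 also sharpens the analysis of the original algorithm.

**Proposition 4 (RECTCOR with positive slopes)** *In the setting of Theorem 1 of Anonymous (2026), suppose that all slopes are at least $b>0$. At the same confidence level, RECTCOR has regret $\widetilde O(|E|(d_c^2+d_u^2)T^{1/3}/b)$. Here $d_c,d_u$ are the feature dimensions there, and hidden factors may depend on the other parameters of that theorem.*

This agrees with the growth rate of about $t^{0.35}$ reported there for the Sioux Falls network, although in that experiment demands and contexts supply most of the load variation.

## 5 LOWER BOUNDS

**Theorem 2 (Lower bound)** *There are universal constants $c_\star,T_0>0$ with the following property. Let $T\ge T_0$, let $0\le\sigma\le1/100$, and let $|E|$ be even. For every algorithm there is a single-commodity instance with $|E|$ edges and demands in $[1/10,1/2]$ on which*
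$$\mathbb E[\mathrm{Regret}_T]\ge c_\star|E|\min\{T^{3/5},\,T^{1/3}\sigma^{-4/3}\}.$$
*The instance satisfies Assumptions 1–4 with $d=A=\tau=1$ and $b=1/4$. When $\sigma=0$, Assumption 2 is replaced by $U_{t,e}=0$.*

Theorems 1 and 2 determine the minimax regret, up to logarithmic factors, for $T^{-1/5}\le\sigma\le1/100$. The next result shows that no background law improves the exponent of $T$, and that observing the background flow is essential.

**Proposition 5 (Affine instances)** *Take two parallel edges with demand $1/2$ and affine costs of slope at least $1/4$. Let background flows be i.i.d. across edges and rounds, with any law on $[0,1/2]$. Under Assumption 3 with $\tau=1$, the worst-case expected regret of every algorithm is*

*(a) $\Omega(T^{1/3})$ if background flow is revealed;*

*(b) $\Omega(\sqrt T)$ if it is never revealed.*

## 6 CONCLUSION

Without background flow, routing under unknown convex congestion has worst-case regret at least of order $T^{3/5}$. Observed fluctuations of scale $\sigma\ge T^{-1/5}$ bring the minimax rate to $T^{1/3}\sigma^{-4/3}$. At constant scale, learning arbitrary convex costs has the same exponent as learning affine ones.

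We have not optimized the dependence on $d$ and $b$ or the degree of the running time. For $\sigma<T^{-1/5}$ we prove only the lower bound. It remains open how the dependence on $\sigma$ changes for smooth densities, and what happens when background flow reacts to the platform.

## A THE ROUTING ORACLE

Since $\sum_Ia_I\le1$, we have $0\le\widehat m_{t,e}\le3/2$. The numbers $\underline c_{t,I}$ and $\widehat c_t(z_j)$ lie in $[0,1]$ and do not depend on $n$. By Proposition 1, $\underline q_t$ is therefore $2kPJ$-Lipschitz and $\widehat s_t$ is $PJ^2$-Lipschitz. Hence $\widehat m_{t,e}$ is $L$-Lipschitz with $L=4PJ^2$.

Consider the potential $\Phi(f)=\sum_e\int_0^{n_e(f)}\widehat m_{t,e}\in[0,|E|]$, and start from any feasible flow. Given $f$, let $f'$ route every commodity on a shortest simple path for the nonnegative lengths $\widehat m_{t,e}(n_e(f))$. If $\sum_e\widehat m_{t,e}(n_e(f))(n_e(f)-n_e(f'))\le1/T$, then $f$ satisfies Eq. (5).

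Otherwise, replace $f$ by $(1-u)f+uf'$ with $u=1/(TL|E|)$. This Frank–Wolfe step lowers $\Phi$ by at least $u/T-u^2L|E|/2=1/(2T^2L|E|)$. The procedure stops within $2T^2L|E|^2$ steps, each of which adds at most one path per commodity.

## B PROOF OF THEOREM 1

Since $\sigma\ge T^{-1/5}$, we have $h\le\nu$, $h\le1/(4P)$ and $T(Ph)^2\le1$. Assumption 1 gives $c,c'\in[0,1]$, where $c'$ is the derivative in the load.

### B.1 STANDARD TOOLS

**Lemma 2 (Abbasi-Yadkori et al., 2011, Theorem 1 and Lemma 11)** *Let $x_s$ be vectors of dimension at most $2d$ and norm at most $1$. Let $\lambda\in[\sigma^2,1]$ and $V_t=\lambda\mathrm{Id}+\sum_{s<t}x_sx_s^\top$.*

*(i) We have $\sum_{t\le T}\min\{1,\|x_t\|^2_{V_t^{-1}}\}\le\Gamma$.*

*(ii) Let $y_s=x_s^\top\theta+o_s+\zeta_s$, where $x_s$ is predictable, $\zeta_s$ is adapted and conditionally $R$-sub-Gaussian, and $o_s$ is arbitrary. With probability at least $1-\delta$, the estimate $\widehat\theta_t=V_t^{-1}\sum_{s<t}x_sy_s$ satisfies, for all $t\le T$,*
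$$\|\widehat\theta_t-\theta\|_{V_t}\le R\sqrt{\Gamma+2\log(1/\delta)}+\sqrt\lambda\|\theta\|+\Big(\sum_{s<t}o_s^2\Big)^{1/2}.$$

The offsets $o_s$ are absent from the cited theorem. They are covered by the deterministic inequality $\|\sum_{s<t}x_so_s\|_{V_t^{-1}}^2\le\sum_{s<t}o_s^2$.

Next, let $F$ vanish outside $[0,1]$ and have total variation $\mathrm{TV}(F)$ on $\mathbb R$. Integration by parts and (F1) give
$$\Big|\int F\,(\widehat p-p)\Big|\le r_t\,\mathrm{TV}(F).\tag{7}$$
Extended by zero, both $c(x,\cdot)$ and $c'(x,\cdot)$ have total variation at most $2$.

### B.2 PROOF OF LEMMA 1

Drop the indices. For $n\ge n'$,
$$m(n)-m(n')=q(n)-q(n')+(n-n')q'(n)+n'\big(q'(n)-q'(n')\big)\ge2b(n-n').$$
So $nq(n)$ is $2b$-strongly convex with derivative $m$. The one-step regret is thus at most $\sum_e[m_{t,e}(n_{t,e})x_e-bx_e^2]$. Applying Eq. (5) with $f=f_t^\star$ gives the first claim.

For the second, $Nx-bx^2/2\le N^2/(2b)$. Since $W\ge0$ and $x\le n$, we also have $Wx-bx^2/2\le\min\{nW,W^2/(2b)\}$. If $n\ge\nu$, use the second entry of the minimum. If $n<\nu$, use $nW\le nW^2/(2b\nu)+b\nu n/2$. Both cases give Eq. (6). ∎

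### B.3 THE FORECAST AND PROOF OF PROPOSITION 1

**Mean.** Let $\mu_t=\phi_t^\top\gamma$. Let $\widehat\mu_t$ be its ridge prediction with $\lambda=\sigma^2$ and design matrix $V_t^u$. By Lemma 2(ii), with probability at least $1-\delta$, for all $t$,
$$\min\{1,P|\widehat\mu_t-\mu_t|\}\le\varrho_t:=\min\{1,A\eta\|\phi_t\|_{(V_t^u)^{-1}}\}.$$
Lemma 2(i) gives $\sum_t\varrho_t^2\le A^2\eta^2\Gamma\lesssim d^2$ on every path.

Given $\mathcal D_t$, the variable $U_t-\widehat\mu_t$ has density $g_t(u)=g(u+\widehat\mu_t-\mu_t)$. On the event above, its distribution function is uniformly within $\varrho_t$ of the distribution function $F_g$ of $g$.

**Shape.** Let $\widehat F_t$ be the empirical distribution function of $U_s-\widehat\mu_s$ for $s<t$, with $\widehat F_1=0$. Apply the Azuma–Hoeffding inequality at each point of $h\mathbb Z\cap[-\frac12,\frac12]$ and each $t$. Outside a further event of probability $\delta$, at all these points,
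$$|\widehat F_t-F_g|\le D_t:=\frac1{t-1}\sum_{s<t}\varrho_s+\sqrt{\frac{\log(4JT/\delta)}{t-1}},\qquad D_1:=1.$$
Cauchy–Schwarz gives $\sum_tD_t^2\lesssim d^2$.

Consider the unimodal probability densities on $[-\frac12,\frac12]$ that are at most $P$ and constant on the cells of $h\mathbb Z$. Let $\widetilde g_t$ be one whose distribution function is closest to $\widehat F_t$ in maximum distance over the grid. Finding it takes one linear program per location of the mode.

The density $g$ is supported in $[-\frac12,\frac12]$, and averaging over equal cells preserves unimodality. So the cell average of $g$ is a candidate, and the distribution function of $\widetilde g_t$ is within $2D_t+Ph$ of $F_g$ everywhere. Consequently, for every interval $S$,
$$\Big|\int_S(\widetilde g_t-g_t)\Big|\le\widetilde r_t:=\min\{1,\,2(2D_t+Ph+\varrho_t)\}.\tag{8}$$
Note that $\widetilde r_t\ge Ph$ and $\sum_t\widetilde r_t^2\lesssim d^2$.

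**Trimming.** For a cell $K$, consider the intervals $S\subseteq[-\frac12,\frac12]$ with grid endpoints that lie to the left of $K$, at distance at least $h$. Let $g^-(K)$ be the largest value of $(\int_S\widetilde g_t-\widetilde r_t)_+/|S|$ over these intervals, or $0$ if there are none. Define $g^+(K)$ in the same way on the right, and set
$$\widehat g_t=\min\{\widetilde g_t,\,2g^-,\,2g^+\}.$$
This function is unimodal because $g^-$ and $g^+$ are monotone.

By Eq. (8), $g_t$ is at least $g^-(K)$ at some point to the left of $K$, and at least $g^+(K)$ at some point to the right, both at distance at least $h$. Unimodality of $g_t$ then gives
$$\widehat g_t(u)\le2g_t(u')\qquad\text{whenever }|u-u'|\le h.\tag{9}$$

Trimming removes little mass. Suppose that $K$ lies in the interval $\{\widetilde g_t>y\}$, at distance at least $2\widetilde r_t/y+h$ from both ends. Then $g^\pm(K)>y/2$, so $\widehat g_t>y$ on $K$. Integrating over $y$ and using $P/\widetilde r_t\le J$,
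$$\int(\widetilde g_t-\widehat g_t)\le\int_0^P\min\{1,\,4\widetilde r_t/y+4h\}\,dy\le(5+4\log J)\,\widetilde r_t.\tag{10}$$

**Output.** Let $\widehat p_t(\cdot\,;n)$ consist of the bin averages on $[0,1]$ of $z\mapsto\widehat g_t(z-n-\widehat\mu_t)$. Set $r_t=(7+4\log J)\widetilde r_t$. The deterministic claims of the proposition follow from the construction.

The true density is $p(z)=g_t(z-n-\widehat\mu_t)$, so Eq. (9) gives (F2). Bin averaging changes an integral over $[0,z]$ by at most $Ph$, so Eqs. (8) and (10) give (F1). ∎

### B.4 PROOF OF PROPOSITION 2

**Mixture weights.** The number $\alpha_I$ is the length of the set of $y\ge\nu$ for which $I$ is a maximal dyadic subinterval of $\{\widehat p>y\}$. This superlevel set is an interval, so it has at most two maximal dyadic subintervals of each length. For such $y$ we have $y<\pi_I\le P$. Therefore
$$\sum_I\alpha_I\le2kP,\qquad\sum_{I:\alpha_I>0}\frac{\alpha_I}{\pi_I^2}\le2k\int_\nu^\infty\frac{dy}{y^2}=\frac{2k}\nu.\tag{11}$$

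**Bias of a label.** Fix a round $t$ and an interval $I$ with $\alpha_I>0$, and suppress $t$. Write
$$\ell_I=\frac{\alpha_I\mathbb 1_I}{\widehat p},\qquad\widetilde a_I=\int\ell_I\,p=\mathbb P(I_t=I\mid\mathcal D_t),\qquad\widetilde c_I=\mathbb E[c(X_t,Z_t)\mid\mathcal D_t,I_t=I].$$
Let $\theta_I=|I|^{-1}\int_I\beta$ and $\bar c_I=\phi_t^\top\theta_I$.

Suppose the forecast is valid. Then (F2) gives $\widetilde a_I\ge a_I/2$. Since $\widehat p$ is unimodal, $\mathrm{TV}(\ell_I)\le4\alpha_I/\pi_I$, and hence $\mathrm{TV}(c\,\ell_I)\le5\alpha_I/\pi_I$. With $\rho_I=5r_t\alpha_I/\pi_I$, Eq. (7) yields
$$|\widetilde a_I-a_I|\le\rho_I,\qquad|\widetilde a_I\widetilde c_I-a_I\bar c_I|\le\rho_I.$$
Because $\widetilde c_I,\bar c_I\in[0,1]$, it follows that
$$|\widetilde c_I-\bar c_I|\le\min\{1,2\rho_I/a_I\}=\kappa_{t,I}.\tag{12}$$
Treating the cases $\rho_I\le a_I/2$ and $\rho_I>a_I/2$ separately gives $\widetilde a_I\kappa_{t,I}^2\le6\rho_I^2/a_I$. By Eq. (11),
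$$\sum_I|I|\,\widetilde a_I\kappa_{t,I}^2\le150r_t^2\sum_{I:\alpha_I>0}\frac{\alpha_I}{\pi_I^2}\le\frac{300k\,r_t^2}\nu.\tag{13}$$

**Confidence.** Fix $I$. Use the filtration that reveals $(\mathcal D_s,I_s)$ before $(Z_s,Y_s)$, so that $x_s=\sqrt{\omega_s}\phi_s\mathbb 1\{I_s=I\}$ is predictable. On rounds labelled $I$,
$$\sqrt{\omega_s}Y_s=x_s^\top\theta_I+\sqrt{\omega_s}(\widetilde c_{s,I}-\bar c_{s,I})+\sqrt{\omega_s}\big(c(X_s,Z_s)-\widetilde c_{s,I}+\xi_s\big).$$
The label is conditionally independent of $\xi_s$ given $\mathcal G_s$. By Assumption 3, Hoeffding's lemma and the tower property, the last term has variance proxy $\omega_s(1/4+\tau^2/n_s)\le(1+\tau)^2$.

Let $\mathcal E_1$ be the event that all forecasts are valid and Lemma 2(ii) holds for every $I$. It fails with probability at most $2\delta+2J\delta\le4/T$. On $\mathcal E_1$, Eq. (12) gives $\|\widehat\theta_{t,I}-\theta_I\|_{V_{t,I}}\le\eta_{t,I}$, and thus
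$$0\le\bar c_{t,I}-\underline c_{t,I}\le2w_{t,I}.$$
Put
$$W_t=\sum_Ia_{t,I}(\bar c_{t,I}-\underline c_{t,I}),\qquad N_t=\int c\,p-\int c\,(\widehat p-\nu)_+.$$
Eq. (1) gives the claimed decomposition, and Eq. (7) gives $|N_t|\le2r_t+\nu$.

**Summation.** On $\mathcal E_1$, Cauchy–Schwarz, Eq. (11) and $a_I\le2\widetilde a_I$ imply
$$W_t^2\le4\Big(\sum_I\alpha_{t,I}\Big)\sum_Ia_{t,I}|I|w_{t,I}^2\le16kP\sum_I\widetilde a_{t,I}|I|w_{t,I}^2.$$
Let $\chi_t$ indicate that the forecasts of rounds $1,\dots,t$ are valid. It is $\mathcal D_t$-measurable and at least $\mathbb 1_{\mathcal E_1}$. For all $t$,
$$\chi_t\eta_{t,I}^2\le H_I:=2\eta^2+2\nu\sum_{s\le T}\chi_s\kappa_{s,I}^2\mathbb 1\{I_s=I\}.$$
Since $V_{t,I}\succeq\mathrm{Id}$, Lemma 2(i) gives $\sum_{t:I_t=I}\omega_t\|\phi_t\|^2_{V_{t,I}^{-1}}\le\Gamma$. By the tower property,
$$\mathbb E\Big[\mathbb 1_{\mathcal E_1}\sum_t\omega_tW_t^2\Big]\le16kP\sum_I|I|\;\mathbb E\sum_{t:I_t=I}\chi_t\omega_tw_{t,I}^2\le16kP\,\Gamma\sum_I|I|\,\mathbb EH_I.$$
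Finally, $\sum_I|I|=k$ and Eq. (13) give
$$\sum_I|I|\,\mathbb EH_I\le2k\eta^2+600k\,\mathbb E\sum_sr_s^2\lesssim d^2.$$
Here the cap $\omega_s\le\nu$ has cancelled the factor $1/\nu$ in Eq. (13). ∎

### B.5 PROOF OF PROPOSITION 3

**Lemma 3 (Local spread)** *Let $p\le P=A/\sigma$ be a unimodal density with variance at most $\sigma^2$. If $p(z)>0$ and $0<l\le1/(2P)$, then $p\ge p(z)/(16A)$ on some interval of length $l$ whose closure contains $z$.*

**Proof** By Chebyshev's inequality, mass at least $3/4$ lies within $2\sigma$ of the mean. The part of that range where $p\le1/(16\sigma)$ carries mass at most $1/4$. So $\{p>1/(16\sigma)\}$ has mass at least $1/2$, and therefore length at least $1/(2P)$. Since $p(z)/(16A)\le1/(16\sigma)$, the interval $\{p\ge p(z)/(16A)\}$ contains both this set and $z$. ∎

**A partition of the load axis.** Let $\mathsf v(S)$ be the variation of $\beta'$ on a closed interval $S$. Call $I\in\mathcal J$ *good* if $|I|\,\mathsf v(3I)\le\nu$. Intervals of length $h$ are good, and so are all dyadic subintervals of a good interval.

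Let $l_0\in(1/(4P),1/(2P)]$ be a power of two. The maximal good intervals of length at most $l_0$ form a partition $\Pi$ of $[0,1]$. A member shorter than $l_0$ has a parent that is not good, so $1/|I|<2\mathsf v(3I^+)/\nu$. Each parent has two children, and the numbers $\mathsf v(3I^+)$ sum to at most $3$ at each length. Hence
$$\sum_{I\in\Pi}\frac1{|I|}\le16P^2+\frac{12k}\nu.\tag{14}$$

**Confidence.** For every $I$, Lemma 2(i) gives
$$\sum_{s\text{ selected for }I}n_s\|\psi_s\|^2_{B_{s,I}^{-1}}\le\Gamma.\tag{15}$$
By the selection rule, these rounds have total weight $\sum n_s\le\Gamma/\nu^2$.

Let $I$ be good. Expanding $\beta$ to first order at the midpoint of $I$ gives a vector $\vartheta_I$ with $\|\vartheta_I\|\le4$ and
$$|c(x,z)-\psi(x,z)^\top\vartheta_I|\le\tfrac32|I|\,\mathsf v(3I)\le2\nu\qquad(z\in3I).$$
The squared offsets in the weighted regression therefore sum to at most $4\Gamma$. Selection in round $s$ is $\mathcal G_s$-measurable, and $\sqrt{n_s}\xi_s$ is $\tau$-sub-Gaussian given $\mathcal G_s$. By Lemma 2(ii), with probability at least $1-\delta$, $\|\widehat\vartheta_{t,I}-\vartheta_I\|_{B_{t,I}}\le\eta$ for all $t$.

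Let $\mathcal E_2$ be the event that this holds for all good $I$ and that all forecasts are valid. It fails with probability at most $4/T$. Work on $\mathcal E_2$, fix $t$, and write
$$Q_I(z)=\|\psi(X_t,z)\|^2_{B_{t,I}^{-1}},\qquad\Delta_j=\widehat c_t(z_j)-c(X_t,z_j).$$
If $z_j\in I\in\Pi$, then the intervals in Eq. (3), up to and including that of $I$, all contain $c(X_t,z_j)$. So $\widehat c_t(z_j)$ lies in the interval of $I$, and $\Delta_j^2\le4\eta^2\sup_IQ_I$.

**Summation by parts.** Take $n=n_t$ and set $\widehat p_0=\widehat p_{J+1}=0$. Let $v_j=|\widehat p_j-\widehat p_{j+1}|$ and $v(I)=\sum_{j:z_j\in I}v_j$. Unimodality gives $\sum_{j=0}^Jv_j\le2P$.

We have $q_t'(n_t)=\int c'p$, while the sum inside Eq. (4) equals
$$\int c'\,\widehat p+\sum_{j=0}^J(\widehat p_j-\widehat p_{j+1})\Delta_j.$$
Clipping does not increase the error. By Eq. (7) and Cauchy–Schwarz,
$$\big(\widehat s_t(n_t)-q_t'(n_t)\big)^2\le8r_t^2+16P\eta^2\sum_{I\in\Pi}v(I)\sup_IQ_I.\tag{16}$$

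**Charging the error to samples.** Fix $I\in\Pi$ with $v(I)>0$. The variation of a nonnegative unimodal sequence over a range is at most twice its maximum there. So (F2) provides a grid point $z^*\in I$ with $v(I)\le4p(z^*)$. By Lemma 3, there is an interval $S\subseteq3I$ of length $|I|$, with $z^*$ in its closure, on which $p\ge v(I)/(64A)$.

The function $Q_I$ is a nonnegative polynomial of degree at most two, and $I$ lies in the closed concentric triple of $S$. By rescaling and equivalence of norms on such polynomials, there is a universal constant $C_0$ with
$$\sup_IQ_I\le\frac{C_0}{|I|}\int_SQ_I\le C_0\nu^2+\frac{C_0}{|I|}\int_SQ_I\,\mathbb 1\{Q_I>\nu^2\}.$$
Multiplying by $n_tv(I)$ and using $v(I)\le64A\,p$ on $S$,
$$n_tv(I)\sup_IQ_I\le C_0\nu^2v(I)+\frac{64AC_0}{|I|}\,\mathbb E\big[n_tQ_I(Z_t)\mathbb 1\{t\text{ selected for }I\}\bigm|\mathcal D_t\big].$$
Insert this into Eq. (16), sum over $t$, and take expectations. By Eqs. (14) and (15), the expectation in Proposition 3 is at most
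$$8\,\mathbb E\sum_tr_t^2+16P\eta^2C_0\Big[2PT\nu^2+64A\Gamma\Big(16P^2+\frac{12k}\nu\Big)\Big].$$
This has the stated order. ∎

### B.6 COMPLETION OF THE PROOF

Fix an edge. On every sample path, $\Lambda_t\le1$, because $m_t,\widehat m_t\in[0,3/2]$ and $|x_e|\le1/2$. The complement of $\mathcal E_1\cap\mathcal E_2$ thus contributes at most $8$ to $\mathbb E\sum_t\Lambda_t$.

On $\mathcal E_1\cap\mathcal E_2$, apply Eq. (6) with $W=W_t$ and $N=N_t+n_t(q_t'(n_t)-\widehat s_t(n_t))$. Using $n_t^2\le n_t$, $b\le1$ and Propositions 1–3,
$$\mathbb E\sum_t\Lambda_t\lesssim\frac1b\Big[\frac{d^3}{\sigma\nu}+\frac{dT\nu^2}{\sigma^2}+\frac{d^2}{\sigma^3}\Big].$$
Both $1/(\sigma\nu)$ and $T\nu^2/\sigma^2$ equal $T^{1/3}\sigma^{-4/3}$. The term $\sigma^{-3}$ is no larger, since $\sigma\ge T^{-1/5}$. Summing over edges in Lemma 1 proves the regret bound. The running time follows from Proposition 1 and Appendix A. ∎

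### B.7 PROOF OF PROPOSITION 4

This subsection uses the notation of Anonymous (2026), with the edge index dropped. RECTCOR minimizes a convex surrogate with marginal costs $\underline a_t+\underline b_t(2n+\widetilde\mu_t)$, so its flow satisfies Eq. (5) for these marginal costs. Their error is $W_t+N_t$, where
$$W_t=(a_t-\underline a_t)+(b_t-\underline b_t)(2n_t+\mu_t),\qquad N_t=\underline b_t(\mu_t-\widetilde\mu_t).$$
Appendices C.3 and C.4.4 of that paper establish the following on the event of its Theorem 1:

- The gaps $a_t-\underline a_t$ and $b_t-\underline b_t$ lie in $[0,B_0]$. They are at most $2\eta_t\sqrt{(G_t)_{11}}$ and $2\eta_t\sqrt{(G_t)_{22}}$, respectively.
- The matrix $G_t$ has bounded condition number.
- Both $\eta_t^2$ and $\Gamma^c_{T+1}=\log\det(V^c_{T+1}/\lambda_c)$ are $\widetilde O(d_c)$.
- We have $|\mu_t-\widetilde\mu_t|\le r_t^u$, with $\sum_t(r_t^u)^2=\widetilde O(d_u^2)$.

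Since $\|\psi(X_t,Z_t)\|^2_{(V_t^c)^{-1}}=\|(1,Z_t)\|^2_{G_t}\ge\lambda_{\min}(G_t)$, the first two facts give
$$W_t^2=O\big(\min\{1,\eta_t^2\|\psi(X_t,Z_t)\|^2_{(V_t^c)^{-1}}\}\big).$$
RECTCOR's regression weight $n/(\tau_0^2n+\tau_1^2)$ is at least a constant times $n$. The elliptical potential bound therefore gives $\sum_tn_tW_t^2=\widetilde O(d_c^2)$. Also $\sum_tN_t^2=\widetilde O(d_u^2)$. Lemma 1 does not use our normalization of loads, and applying it with $\nu=T^{-1/3}$ finishes the proof. ∎

## C PROOFS OF THE LOWER BOUNDS

Notation in this appendix is local.

### C.1 PROOF OF THEOREM 2

We hide small bumps at the upper end of the range of realized loads. There they change the slope appreciably but are seldom sampled. We then apply Assouad's method (see Tsybakov, 2009).

**The instance.** Let $w>0$ solve $w^3\max\{\sigma,w\}^2=1/(40T)$, that is,
$$w=\min\{(40T)^{-1/5},(40T\sigma^2)^{-1/3}\}.$$
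Set $s=\max\{\sigma,w\}$, $a=ws/2$ and $K=\lceil1/(40s)\rceil$. For $T\ge T_0$ we have $s\le1/100$, $Ks\le1/20$ and $K\le T$. For $j\le K$, let $y_j=1/8+5s(j-1)\in[1/8,1/4]$, and call $[y_j-w,y_j+w]$ *zone* $j$.

Define $c_0$ by $c_0(0)=0$ and $c_0'(0)=1/4$, with $c_0''=8a/w^2$ on the zones and $c_0''=0$ elsewhere. For $\vartheta\in\{\pm1\}^K$, let
$$c_\vartheta=c_0+\sum_j\vartheta_j\zeta_j,\qquad\zeta_j(z)=a\Big(1-\frac{(z-y_j)^2}{w^2}\Big)_+^2.$$
Each $\zeta_j$ is continuously differentiable, with $|\zeta_j''|\le8a/w^2$ almost everywhere. So $c_\vartheta$ is convex, and its derivative increases from $1/4$ to $1/4+8Ks\le0.65$.

The network is a chain of $|E|/2$ pairs of parallel edges. In each pair, the first edge has cost $c_\vartheta$, with its own independent uniform $\vartheta$, and the second has cost $z$. Background flows are i.i.d. uniform on $[0,2\sigma]$, and cost noises are i.i.d. standard normal. With $\phi=1$, the assumptions hold. The regret is the sum of the regrets of the pairs, so we consider one pair.

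**Demands.** Let $n_j=y_j-w/2-2\sigma\in[0.1,0.25]$. Under $c_0$, the marginal cost of the first edge at $n_j$ is some $m_j\in[0.05,0.325]$. The second edge has marginal cost $2n+\sigma$ at flow $n$. Choose the demand
$$M^{(j)}=n_j+(m_j-\sigma)/2\in[n_j+0.02,\,1/2].$$
Each $M^{(j)}$ is presented in $\lfloor T/K\rfloor$ rounds, and any remaining rounds use $M^{(1)}$.

At demand $M^{(j)}$, let $H_\vartheta(n)$ be the expected cost of the pair when the first edge carries flow $n$. Define $H_0$ likewise for $c_0$. These functions are convex, and $H_0'(n_j)=0$.

**A wrong sign is costly.** Let $|n-n_j|\le w/4$. The load $n+U$ is uniform on $[y-2\sigma,y]$, where $y\in[y_j-3w/4,\,y_j-w/4]$. This range meets no zone other than zone $j$, and the load falls in that zone with probability at most $w/s$. Hence the level under $c_0$ has second derivative at most $(8a/w^2)(w/s)=4$, and $H_0''(n)\le5$.

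Moreover,
$$H_\vartheta'(n)=H_0'(n)+\vartheta_jD(n),\qquad D(n)=\mathbb E\,\zeta_j(n+U)+n\,\mathbb E\,\zeta_j'(n+U).$$
Both $\zeta_j$ and $\zeta_j'$ are nonnegative to the left of $y_j$. On $[y-w/8,y]$ we have $\zeta_j'\ge0.8a/w$, and the load falls there with probability at least $w/(16s)$. Since $n\ge0.09$, we get $D(n)\ge nw/40\ge w/500$.

It follows that $\vartheta_jH_\vartheta'(n)\ge w/1000$ whenever $|n-n_j|\le w/5000$. By convexity, every feasible $n$ with $\vartheta_j(n-n_j)\ge0$ satisfies
$$H_\vartheta(n)-\min H_\vartheta\ge2\cdot10^{-7}w^2.\tag{17}$$

**The signs are hard to learn.** Fix the signs of the other pairs. Let $\mathbb P_\vartheta$ be the law of the transcript, and let $\vartheta^j$ be $\vartheta$ with coordinate $j$ flipped. The flip changes the mean of an observation by at most $2a$, and only if the load lies in zone $j$.

Zones are at least $3s$ apart. Whatever flow is chosen, the range of the load thus meets at most one zone, and the load falls in it with probability at most $w/s$. The chain rule for relative entropy gives
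$$\frac1K\sum_j\mathrm{KL}(\mathbb P_\vartheta\,\|\,\mathbb P_{\vartheta^j})\le\frac TK\cdot2a^2\cdot\frac ws\le20Tw^3s^2=\frac12.$$
Let $d_j$ be the total variation distance between $\mathbb P_\vartheta$ and $\mathbb P_{\vartheta^j}$, averaged over all signs. Pinsker's and Jensen's inequalities give $K^{-1}\sum_jd_j\le1/2$.

In a round with demand $M^{(j)}$, the chosen flow $n$ satisfies $\vartheta_j(n-n_j)\ge0$ with probability at least $(1-d_j)/2$. By Eq. (17), the pair contributes expected regret at least
$$\tfrac14K\lfloor T/K\rfloor\cdot2\cdot10^{-7}w^2=\Omega(Tw^2).$$
Summing over pairs gives $\Omega(|E|\min\{T^{3/5},T^{1/3}\sigma^{-4/3}\})$ on average over the signs, and hence for some choice of signs. ∎

### C.2 PROOF OF PROPOSITION 5

Let $\mu$ be the mean background flow, and let $n$ be the flow on edge 1.

**(a)** Take $c_1(z)=1/4-\theta+z/4$ and $c_2(z)=z/4$, where $\theta=\pm\Delta$ and $\Delta=T^{-1/3}/4$. The noise on edge $e$ is $\mathcal N(0,1/n_{t,e})$. Up to a constant, the expected cost is $n^2/2-\theta n$. The one-step regret is at least $\Delta n$ if $\theta=-\Delta$, and equals $(n-\Delta)^2/2$ if $\theta=\Delta$.

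If $\mathbb E_-\sum_tn_t\ge T\Delta/8$, the regret under $-\Delta$ is at least $T\Delta^2/8$. Otherwise,
$$\mathrm{KL}(\mathbb P_-\|\mathbb P_+)=2\Delta^2\,\mathbb E_-\sum_tn_t\le1/256.$$
Markov's and Pinsker's inequalities then give $\mathbb P_+(\sum_tn_t\le T\Delta/2)\ge1/2$. On this event the regret is at least $T\Delta^2/8$, by Jensen's inequality. In both cases, some instance has expected regret at least $T^{1/3}/256$.

**(b)** We follow the uninformative-price argument of Broder & Rusmevichientong (2012). Take $c_2(z)=(1+z)/4$ and $c_1(z)=c_2(z)+\theta(z-1/4-\mu)$, where $\theta\in\{0,\Delta\}$ and $\Delta=T^{-1/4}/8$. Let observations be Bernoulli with mean equal to the realized cost, and put $x=n-1/4$.

With background flow hidden, the observation on edge 1 is Bernoulli with a mean in $[1/8,3/4]$. This mean differs by $\Delta x$ between the two instances. Hence $\mathrm{KL}(\mathbb P_0\|\mathbb P_\Delta)\le10\Delta^2\,\mathbb E_0\sum_tx_t^2$.

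Up to a constant, the expected cost is $x^2/2+\theta(x^2+x/4)$. For $\theta=0$ the one-step regret is $x^2/2$. For $\theta=\Delta$, comparison with $x=-\Delta/8$ shows that it is at least $\Delta^2/64-\Delta|x|/4$.

If $\mathbb E_0\sum_tx_t^2\ge T\Delta^2/4096$, the regret under $\theta=0$ is $\Omega(\sqrt T)$. Otherwise, Markov's and Pinsker's inequalities give $\mathbb P_\Delta(\sum_tx_t^2\le T\Delta^2/1024)\ge1/2$. On this event $\sum_t|x_t|\le T\Delta/32$, so the regret is at least $T\Delta^2/128=\Omega(\sqrt T)$. ∎
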